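# Restarted GMRES for Indefinite Matrices with a Small Skew-Symmetric Part: A Sharp Threshold and the Order of the Restart Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Greif showed that GMRES converges independently of the dimension for real matrices with norm at most $a$, inverse of norm at most $b$, and skew-symmetric part of norm at most $c$, provided that $bc<1$. The field of values of such a matrix may contain the origin, so restarted GMRES can stall. We determine, up to absolute constant factors, the shortest restart length that gives uniform convergence on this class. It is exactly $2$ if $bc<1/\sqrt2$, exactly $4$ if $bc=1/\sqrt2$, and of order

$$1+ab\,\sqrt{\frac{2(bc)^2-1}{1-(bc)^2}}$$

if $1/\sqrt2<bc<1$. Above the threshold, therefore, no restart length works for all condition numbers, although one does if the matrices are normal. In the same range we determine the order of the worst-case iteration count of full GMRES and show that a restarted iteration attains it. For saddle-point systems with a positive real leading block that is inverted exactly, GMRES(2) converges if $bc^2<1$ (block-diagonal preconditioner) or $bc^2\le 1/8$ (block-triangular preconditioners).

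**Keywords.** restarted GMRES; stagnation; field of values; nonsymmetric saddle-point systems; block preconditioner

## 1 Introduction

The storage required by GMRES [14] grows with each step, so the method is usually restarted every $k$ steps. The resulting iteration, GMRES($k$), converges for every $k$ if the field of values excludes the origin. Otherwise a cycle may make no progress, in which case all later cycles repeat it. We study the choice of $k$ for a class of matrices introduced by Chen and Greif [2].

**Definition 1.1.** Let $a,b,c>0$ with $ab\ge1$. Let $A$ be real and nonsingular, let $H$ be symmetric positive definite, and put $\hat A=H^{1/2}AH^{-1/2}$. We say that $A$ has *bounds $(a,b,c)$ in the $H$-norm* if

$$\|\hat A\|\le a,\qquad \|\hat A^{-1}\|\le b,\qquad \|(\hat A-\hat A^T)/2\|\le c, \tag{1}$$

where $\|\cdot\|$ is the 2-norm.

**Theorem 1.2** ([2, Lemma 2.4]). *If $A$ has bounds $(a,b,c)$ and $bc<1$, then GMRES in the $H$-norm reaches a relative residual $\varepsilon$ within a number of steps that depends only on $a$, $b$, $c$ and $\varepsilon$.*

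The proof uses the result of Crouzeix and Greenbaum [3] that the field of values with a suitable disk removed is a $(2+\sqrt7)$-spectral set. That set lies in

$$\Omega_D=\{z:\ 1/b\le|z|\le a,\ |\operatorname{Im}z|\le c\},$$

which does not surround the origin when $bc<1$.

The condition $bc<1$ does not involve $a$. For symmetric matrices, moreover, GMRES(2) converges whatever the condition number. It is therefore natural to ask whether $bc<1$ guarantees convergence for a restart length that is independent of $a$, and if not, how long the cycles must be.

GMRES for $A$ in the $H$-norm is equivalent to Euclidean GMRES for $b\hat A$. Hence only the products

$$\kappa=ab,\qquad \gamma=bc$$

matter, and we may normalize as follows.

**Definition 1.3.** Let $\mathcal A_{\kappa,\gamma}$ be the set of real square matrices, of any order, with $\|A\|\le\kappa$, $\|A^{-1}\|\le1$ and $\|A-A^T\|\le2\gamma$. With $r_k$ denoting the $k$th GMRES residual, put

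$$\rho_k=\sup\left\{\frac{\|r_k\|}{\|r_0\|}:\ A\in\mathcal A_{\kappa,\gamma},\ r_0\ne0\text{ real}\right\}.$$

The *minimal restart length* is $k_*(\kappa,\gamma)=\inf\{k:\rho_k<1\}$.

For $k\ge k_*$, every cycle of GMRES($k$) contracts the residual by a factor that is uniform over the class. Our main result, Theorem 2.8, is that

$$k_*=2\quad(\gamma<1/\sqrt2),\qquad k_*=4\quad(\gamma=1/\sqrt2),\qquad k_*\asymp1+\kappa\sqrt{\frac{2\gamma^2-1}{1-\gamma^2}}\quad(1/\sqrt2<\gamma<1).$$

Here $\asymp$ means equality up to absolute constant factors, uniformly in $\kappa\ge1$ and $\gamma$. The growth with $\kappa$ is caused by nonnormality: for normal matrices, a restart length that depends only on $\gamma<1$ suffices (Theorem 2.10).

The closest earlier work on stagnation is that of Simoncini and Szyld [16]. They use Grcar's observation [7] that GMRES makes progress in $k$ steps if $p(A)$ is positive real for some polynomial $p$ of degree $k$ with $p(0)=0$. They show that $A^2$ is positive real if $\|A_{\rm skew}A_{\rm sym}^{-1}\|<1$, where $A_{\rm sym}$ and $A_{\rm skew}$ are the symmetric and skew-symmetric parts of $A$. Simoncini [15] extended the criterion and studied it for saddle-point matrices, and related two-step estimates appear in [12]. Convergence for $\gamma<1/\sqrt2$ rests on the same mechanism and can be deduced from [16]. To our knowledge, the results at and above the threshold are new.

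Spectral set bounds also yield admissible restart lengths, and their constants have recently been improved [4]. For $1/\sqrt2\le\gamma<1$, however, a bound on $\Omega_D$ with a fixed constant greater than one requires $k$ to be at least of order $\kappa/(1-\gamma^2)$; see Remark 2.11. This is too large at both ends of the interval. For unrestarted methods, sharp iteration counts for normal matrices whose eigenvalues avoid a sector were obtained in [1]. Theorem 2.9 is a counterpart for $\mathcal A_{\kappa,\gamma}$ that does not assume normality and allows restarts.

Section 2 contains the analysis for general matrices. Section 3 treats block-preconditioned saddle-point systems, and Section 4 applies the criteria to the flow problems of [2]. Section 5 concludes. Exact arithmetic is assumed throughout.

## 2 The Minimal Restart Length

For $0<\gamma<1$ we write

$$\delta=2\gamma^2-1,\qquad \omega=\sqrt{1-\gamma^2},\qquad D=A-A^T,$$

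and, when $\delta\ge0$, $\Lambda=\kappa\sqrt\delta/\omega$. Note that $\|Ax\|\ge\|x\|$ and $\|A^Tx\|\ge\|x\|$ for $A\in\mathcal A_{\kappa,\gamma}$.

### 2.1 Preliminaries

Given a real unit vector $r=r_0$, let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{Ar,\dots,A^kr\}$, and put $\theta=\|\Pi r\|$. Then $\|r_k\|^2=1-\theta^2$. In particular, GMRES stagnates for $k$ steps if and only if $r^TA^jr=0$ for $1\le j\le k$.

**Lemma 2.1.** *Let $A\in\mathcal A_{\kappa,\gamma}$.*

*(i) Every complex polynomial $p$ of degree at most $k$ satisfies*
$$|r^Tp(A)r-p(0)|\le\theta\|p(A)r\|+\theta^2|p(0)|.$$

*(ii) For real $t$, $\|e^{itA}\|\le e^{\gamma|t|}$.*

*(iii) If $x>0$ and $\ell\ge2ex$ is an integer, then $\sum_{j\ge\ell}x^j/j!\le2^{1-\ell}$.*

*Proof.* The vector $p(A)r-p(0)r$ is fixed by $\Pi$, so $r^Tp(A)r-p(0)=(\Pi r)^Tp(A)r-\theta^2p(0)$. This gives (i). The Hermitian part of $iA$ is $iD/2$, which gives (ii). For (iii), use $x^j/j!\le(ex/j)^j\le2^{-j}$. ∎

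We also need some standard potential theory [13, Chapter 5]. Let $g_X$ be the Green's function, with pole at infinity, of the complement of a compact set $X$. The Bernstein–Walsh inequality states that $|p(z)|\le e^{kg_X(z)}\max_X|p|$ if $\deg p\le k$. The preimage of $X$ under $z\mapsto z^2$ has Green's function $g_X(z^2)/2$. An arc of the unit circle of angle $\alpha$ has capacity $\sin(\alpha/4)$.

Define

$$E=\{z:\ |z|=1,\ |\operatorname{Im}z|\le\gamma\},\qquad J=\{x\in\mathbb R:\ 2\le|x|\le\kappa-1\},$$

with the convention that $J$ is empty if $\kappa<6$.

**Lemma 2.2.** *Let $\deg p\le k$.*

*(i) If $\kappa\ge6$ and $R\ge2$, then $|p(z)|\le e^{2kR/\kappa}\max_J|p|$ for $|z|\le R$.*

*(ii) If $\kappa\ge1$ and $0<\gamma<1$, then $\max_{E\cup J}|p|\ge\gamma^{3k/\kappa}|p(0)|$.*

*Proof.* (i) Put $L=(\kappa-1)^2-4\ge\kappa^2/2$. The formula for the Green's function of an interval gives

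$$\cosh(2g_J(z))=\frac{|z^2-4|+|z^2-(\kappa-1)^2|}{L}\le1+\frac{2|z^2-4|}{L}\le1+\frac{8R^2}{\kappa^2}\le\cosh\frac{4R}{\kappa}.$$

Now apply the Bernstein–Walsh inequality.

(ii) The set $E$ is the preimage under squaring of an arc of angle $4\arcsin\gamma$. This arc has capacity $\gamma$, and all its points are at distance one from the origin. Hence $g_E(0)=\frac12\log(1/\gamma)$. Normalize so that $\max_{E\cup J}|p|=1$. It suffices to show that $\log|p(0)|\le(6k/\kappa)g_E(0)$.

For $\kappa<6$ this follows from the Bernstein–Walsh inequality. For $\kappa\ge6$, note that $g_E(z)\ge\log|z|$ and $6\log4>8$. By (i),

$$\log|p(z)|\le 8k/\kappa\le(6k/\kappa)g_E(z)\qquad(|z|=4).$$

Also $\log|p|\le0=g_E$ on $E$. The maximum principle in $\{|z|<4\}\setminus E$ completes the proof. ∎

### 2.2 Sufficient Conditions

The first two lemmas start from the identity

$$\|Dr\|^2=\|Ar\|^2+\|A^Tr\|^2-2r^TA^2r. \tag{2}$$

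**Lemma 2.3** (Below the threshold). *If $\gamma<1/\sqrt2$, then $\rho_2^2\le1-(1-2\gamma^2)^2/\kappa^2$.*

*Proof.* Let $\|r\|=1$ and $s=(\|Ar\|^2+\|A^Tr\|^2)/2$. Then $s\ge1$ and $s\ge\|Ar\|\ge\|A^2r\|/\kappa$. By (2),

$$r^TA^2r\ge s-2\gamma^2\ge(1-2\gamma^2)s\ge(1-2\gamma^2)\|A^2r\|/\kappa.$$

Apply Lemma 2.1(i) with $p(z)=z^2$. ∎

Near the threshold, stagnation forces near equality in the constraints that define the class. We show that $A^2r$ and $(A^T)^2r$ are then nearly opposite, once a polynomial filter has been applied. Prolonged stagnation would make the filtered vectors orthogonal.

**Lemma 2.4** (Near the threshold). *If $\delta=0$, then $k_*\le4$. If $0<\delta\le250^{-2}$, then $k_*\le6+272\,\kappa\sqrt\delta$.*

*Proof.* Suppose that $\rho_k=1$ for some $k\ge4$. Choose a sequence of pairs $(A,r)$, with $A\in\mathcal A_{\kappa,\gamma}$ and $\|r\|=1$, along which $\theta\to0$. By Lemma 2.1(i), each fixed polynomial of degree at most $k$ satisfies

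$$r^Tp(A)r=p(0)+o(1). \tag{3}$$

Since $\|D\|^2\le2+2\delta$, identity (2) gives

$$2\le\|Ar\|^2+\|A^Tr\|^2=\|Dr\|^2+o(1)\le2+2\delta+o(1).$$

Define

$$d_1=Ar-A^{-T}r,\qquad d_2=A^Tr-A^{-1}r,\qquad d_3=D^2r+2r.$$

We have $\|d_1\|^2=\|Ar\|^2-2+\|A^{-T}r\|^2\le\|Ar\|^2-1$, and likewise $\|d_2\|^2\le\|A^Tr\|^2-1$. Since $D$ is skew-symmetric,

$$\|d_3\|^2=\|D^2r\|^2-4\|Dr\|^2+4\le4-(2-2\delta)\|Dr\|^2\le4\delta+o(1).$$

Therefore

$$\|d_1\|+\|d_2\|\le2\sqrt\delta+o(1),\qquad\|d_3\|\le2\sqrt\delta+o(1). \tag{4}$$

Expanding $D^2$ gives

$$A^2r+(A^T)^2r=d_3+A^Td_1+Ad_2. \tag{5}$$

If $\delta=0$, the right-hand side tends to zero. The squared norm of the left-hand side is at least $2+2r^TA^4r=2+o(1)$. This contradiction proves the first claim.

For the second claim, put $\tau=25\sqrt\delta\le1/10$ and $\ell=\lceil2e\tau\kappa\rceil$, and take $k=2\ell+4\le6+272\kappa\sqrt\delta$. Let $s$ be the Taylor polynomial of degree $\ell$ of

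$$\frac{\sin\tau z}{\tau z}=\frac1{2\tau}\int_{-\tau}^{\tau}e^{itz}\,dt.$$

The $j$th Taylor coefficient has modulus at most $\tau^j/(j+1)!$. By Lemma 2.1(ii) and (iii),

$$\|s(A)\|\le\|As(A)\|\le\frac{e^\tau+1}{\tau}\le\frac{2.11}{\tau}. \tag{6}$$

Since $\|D\|\le2$, Duhamel's formula gives $\|e^{itA}-e^{itA^T}\|\le2|t|e^{|t|}$, and telescoping gives $\|A^j-(A^T)^j\|\le2j\kappa^{j-1}$. Hence

$$\|s(A)-s(A^T)\|\le\tau e^\tau+\sum_{j>\ell}\frac{2j\,\tau^j\kappa^{j-1}}{(j+1)!}\le\tau(e^\tau+1)\le2.11\,\tau. \tag{7}$$

Put $u=s(A)A^2r$ and $v=s(A^T)(A^T)^2r$. By (3), $v^Tu=r^TA^4s(A)^2r=o(1)$. Also $\|u\|\ge\|s(A)r\|\ge r^Ts(A)r=1+o(1)$, and the same bound holds for $v$. Thus $\|u+v\|\ge\sqrt2+o(1)$.

On the other hand, $A^2r=Ad_1+w$, where $w=r+DA^{-T}r$ has norm at most $3$. Using (5), we obtain

$$u+v=s(A^T)\bigl(d_3+D(d_2-d_1)\bigr)+s(A^T)A^Td_2+s(A)Ad_1+\bigl(s(A)-s(A^T)\bigr)w.$$

By (4), (6) and (7),

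$$\|u+v\|\le2.11\left(\frac{8\sqrt\delta}{\tau}+3\tau\right)+o(1)\le1.31+o(1),$$

which is a contradiction. ∎

The next lemma covers the whole range above the threshold. If GMRES nearly stagnates, then $r^T(\gamma I+iA)^{-1}r$ must be close to $1/\gamma$. The bound on $A^{-1}$ limits its real part to $1/(2\gamma)$.

**Lemma 2.5** (Above the threshold). *If $1/\sqrt2\le\gamma<1$ and $k\ge220\,\kappa/\omega$, then $\rho_k^2\le1-\omega/400$.*

*Proof.* Suppose that $\theta\le\sqrt\omega/20$ for some $A\in\mathcal A_{\kappa,\gamma}$ and some real unit vector $r$. We will use $\omega\le\gamma$ and $\gamma+\omega\ge1$.

*Step 1: resolvent bounds.* For $y\ge\gamma$ put $Z_y=yI+iA$. Every complex vector $x$ satisfies

$$\operatorname{Re}x^*Z_yx\ge(y-\gamma)\|x\|^2,\qquad\|Z_yx\|^2\ge(1-2\gamma y+y^2)\|x\|^2\ge\omega^2\|x\|^2. \tag{8}$$

Thus $R_y=Z_y^{-1}$ exists and $\|R_y\|\le1/\omega$. Put $h_y=\operatorname{Re}r^TR_yr$ and $h=h_{\gamma+\omega}$.

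The first inequality in (8), applied to $R_{\gamma+\omega}r$ and to $R_{\gamma+\omega}^*r$, shows that both vectors have squared norm at most $h/\omega$. Moreover $R_\gamma=(I+\omega R_\gamma)R_{\gamma+\omega}$, and the two factors commute. Hence

$$\|R_yr\|,\ \|R_y^*r\|\le\beta\sqrt{h/\omega}\qquad\text{for }(y,\beta)=(\gamma+\omega,1)\text{ and }(y,\beta)=(\gamma,2). \tag{9}$$

For $x=R_\gamma r$ we have $iAx=r-\gamma x$, so $\|x\|^2\le\|Ax\|^2=1-2\gamma h_\gamma+\gamma^2\|x\|^2$. Therefore

$$h_\gamma\le\frac1{2\gamma}. \tag{10}$$

*Step 2: polynomial approximation.* Put $\tau=40/\omega$, and consider the Fejér mean

$$f_y(z)=\int_0^\tau\Bigl(1-\frac t\tau\Bigr)e^{-t(y+iz)}\,dt.$$

Integration gives

$$f_y(A)=R_y-\tau^{-1}R_y(I-e^{-\tau Z_y})R_y,\qquad\frac1y-\frac1{\tau y^2}\le f_y(0)\le\frac1y.$$

Since $\|e^{-\tau Z_y}\|\le1$, both pairs $(y,\beta)$ in (9) satisfy

$$|r^Tf_y(A)r-r^TR_yr|\le0.05\,\beta^2h,\qquad\|f_y(A)r\|\le1.05\,\beta\sqrt{h/\omega}.$$

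The $j$th Taylor coefficient of $f_y$ has modulus at most $\tau^j/(y\,j!)$, and $k\ge\max\{220,2e\tau\kappa\}$. By Lemma 2.1(iii), the Taylor polynomial $p$ of degree $k$ satisfies $\|f_y(A)-p(A)\|\le10^{-4}$. Apply Lemma 2.1(i) to $p$, noting that $\theta^2f_y(0)\le1/400$. This gives

$$|h_y-f_y(0)|\le0.05\,\beta^2h+0.0525\,\beta\sqrt h+0.003. \tag{11}$$

*Step 3: contradiction.* For $y=\gamma+\omega$, (11) gives $0.95h-0.0525\sqrt h\le1.003$, so $h\le1.21$. For $y=\gamma$ it then gives $f_\gamma(0)-h_\gamma\le0.37$. But by (10),

$$f_\gamma(0)-h_\gamma\ge\frac1{2\gamma}-\frac{\omega}{40\gamma^2}\ge\frac{0.475}{\gamma}>0.37.\qquad∎$$

### 2.3 Necessary Conditions

The class $\mathcal A_{\kappa,\gamma}$ is closed under direct sums. We build examples from the blocks

$$Q(z)=\begin{bmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{bmatrix},\qquad T_\lambda=\begin{bmatrix}2&1\\0&\lambda\end{bmatrix}.$$

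For $z\in E\cup J$, the matrix $Q(z)$ belongs to $\mathcal A_{\kappa,\gamma}$, and $p(Q(z))=Q(p(z))$ for real polynomials $p$. For $2\le\lambda\le\kappa-1$, the singular values of $T_\lambda$ lie in $[1,\kappa]$, and its skew-symmetric part has norm $1/2$.

The passage from stagnation to a convex set of moment vectors in the next proof is standard; see [5]. The role of the blocks $T_\lambda$ is to force any separating polynomial to grow at most quadratically on $J$.

**Lemma 2.6** (Stagnation). *Let $1/\sqrt2<\gamma<1$ and $1\le k<\Lambda/2500$. There are a matrix $A\in\mathcal A_{\kappa,\gamma}$ of order at most $2k+2$ and a real $r_0\ne0$ such that $r_k=r_0$.*

*Proof.* Let $\mathcal F\subset\mathcal A_{\kappa,\gamma}$ consist of the blocks $Q(z)$ with $z\in E$ and, if $\kappa\ge6$, the blocks $\pm T_\lambda$ with $2\le\lambda\le\kappa-1$. Consider the compact set

$$\{(v^TXv,\dots,v^TX^kv):\ X\in\mathcal F,\ v\in\mathbb R^2,\ \|v\|=1\}\subset\mathbb R^k.$$

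If its convex hull contains the origin, then by Carathéodory's theorem the origin is a convex combination of at most $k+1$ of its points. Let $X_j$, $v_j$ and $w_j$ be the corresponding blocks, vectors and weights. Then $A=\bigoplus_jX_j$ and $r_0=\bigoplus_j\sqrt{w_j}\,v_j$ have the required property.

Otherwise, strict separation gives a real polynomial $p(z)=\sum_{j=1}^kp_jz^j$ such that $v^Tp(X)v>0$ for all these $X$ and $v$. We show that this implies $k\ge\Lambda/2500$. Since $\mathcal F=-\mathcal F$, we may replace $p$ by its even part. Write $m_R=\max_{|z|=R}|p(z)|$.

*Step 1: the rotations.* The function $\operatorname{Re}p$ is positive on $E$ and has mean zero on the unit circle. The complement of $E$ in the circle has normalized length $(2/\pi)\arcsin\omega\le\omega$. Hence the mean of $|\operatorname{Re}p|$ is at most $2\omega m_1$. Since $\operatorname{Re}p(e^{i\phi})=\sum_jp_j\cos j\phi$, it follows that

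$$|p_j|\le4\omega m_1. \tag{12}$$

Summing over $j$ gives $k\ge1/(4\omega)$. For $\kappa<6$ this exceeds $\Lambda/24$. From now on let $\kappa\ge6$, and put $t=k/\kappa$.

*Step 2: the triangular blocks.* The off-diagonal entry of $p(T_\lambda)$ is the divided difference of $p$ at $2$ and $\lambda$. Since $p(T_\lambda)$ is positive real, $p(2)$ and $p(\lambda)$ are positive and

$$|p(\lambda)-p(2)|\le2(\lambda-2)\sqrt{p(2)p(\lambda)}.$$

So $\sigma=\sqrt{p(\lambda)/p(2)}$ satisfies $\sigma-1/\sigma\le2(\lambda-2)$, which implies $\sigma\le2\lambda$. Write $p(z)=z^2q(z^2)$ and normalize so that $q(4)=1$. Then $0<q(x^2)\le16$ for $x\in J$, and Lemma 2.2(i) gives

$$|q(z^2)|\le16\,e^{2tR}\qquad(|z|\le R,\ R\ge2). \tag{13}$$

*Step 3: the dependence on $\delta$.* Suppose that $t\le1/4$, and take $R=1/t$ in (13). By Cauchy's estimate,

$$|q'(w)|\le\frac{16e^2}{t^{-2}-4}\le158\,t^2\qquad(|w|\le4).$$

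Hence $|q(z^2)-1|\le790\,t^2$ for $|z|=1$. At $z=\omega+i\gamma\in E$ we have $\operatorname{Re}z^2=-\delta$, so $0<\operatorname{Re}p(z)\le-\delta+790\,t^2$. Therefore

$$t\ge\sqrt\delta/29. \tag{14}$$

This also holds if $t>1/4$, because $\delta<1$.

*Step 4: the dependence on $\omega$.* By (13), $m_4\le256\,e^{8t}$. Hadamard's three circles theorem gives $m_1m_4\ge m_2^2\ge p(2)^2=16$. With $\ell=\lceil6+12t\rceil$, it follows that

$$\frac{m_4}{m_1}\le\frac{m_4^2}{16}\le4096\,e^{16t}\le4^\ell.$$

Use (12) for $j\le\ell$ and $|p_j|\le4^{-j}m_4$ for $j>\ell$. Then

$$m_1\le\sum_j|p_j|\le\left(4\ell\omega+\tfrac13\right)m_1,$$

so $7+12t\ge1/(6\omega)$. If $\omega\le1/84$, this gives $t\ge1/(144\omega)$. If $\omega>1/84$, then (14) gives $t\ge\sqrt\delta/(2436\,\omega)$. In both cases $k=t\kappa\ge\Lambda/2500$. ∎

The next lemma uses the known fact that normal matrices attain the polynomial min-max bound [8, 9]. We include the short argument.

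**Lemma 2.7** (Slow convergence). *If $0<\gamma<1$, then $\rho_k\ge\gamma^{3k/\kappa}$ for all $k$.*

*Proof.* By Lemma 2.2(ii) and the minimax theorem, there is a probability measure $\mu$ on $E\cup J$ such that $\int|p|^2d\mu\ge\gamma^{6k/\kappa}$ for all real $p$ with $\deg p\le k$ and $p(0)=1$. Only finitely many moments of $\mu$ are involved. By Carathéodory's theorem, we may therefore take $\mu$ to have finitely many atoms $z_j$, with weights $w_j$. For $A=\bigoplus_jQ(z_j)$ and $r_0=\bigoplus_j\sqrt{w_j}\,(1,0)^T$ we have $\|p(A)r_0\|^2=\int|p|^2d\mu$. ∎

We can now combine the upper and lower bounds.

**Theorem 2.8.** *Let $\kappa\ge1$ and $\gamma>0$.*

*(i) If $\gamma<1/\sqrt2$, then $k_*=2$.*

*(ii) If $\gamma=1/\sqrt2$, then $k_*=4$.*

*(iii) If $1/\sqrt2<\gamma<1$, then*

$$\max\Bigl\{4,\frac{\Lambda}{2500}\Bigr\}\le k_*\le6+55000\,\Lambda,\qquad\Lambda=\kappa\sqrt{\frac{2\gamma^2-1}{1-\gamma^2}}.$$

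*For each $1\le k<\Lambda/2500$, the class contains a system on which GMRES($k$) never reduces the residual.*

*(iv) If $\gamma\ge1$, then $k_*=\infty$.*

*Proof.* (i) Lemma 2.3 gives $k_*\le2$. The first step stagnates for $A=\operatorname{diag}(1,-1)$ and $r_0=(1,1)^T$.

(ii) Lemma 2.4 gives $k_*\le4$. The orthogonal matrix that maps $e_1\mapsto e_2\mapsto e_3\mapsto e_4\mapsto-e_1$ has eigenvalues $(\pm1\pm i)/\sqrt2$. It therefore lies in $\mathcal A_{1,1/\sqrt2}$, and GMRES stagnates for three steps from $r_0=e_1$.

(iii) The lower bounds follow from the example in (ii) and from Lemma 2.6. For the upper bound, use Lemma 2.4 if $\sqrt\delta\le1/250$. Otherwise Lemma 2.5 gives $k_*\le1+220\kappa/\omega\le1+55000\Lambda$.

(iv) This is the classical example of the cyclic shift [11]. The shift of order $k+1$ lies in $\mathcal A_{1,1}$, and GMRES stagnates for $k$ steps from $e_1$. ∎

**Theorem 2.9.** *Let $\kappa\ge1$, $1/\sqrt2\le\gamma<1$ and $0<\varepsilon\le1/2$. The worst-case number of iterations needed on $\mathcal A_{\kappa,\gamma}$ to reach a relative residual $\varepsilon$ is*

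$$\asymp\frac{\kappa}{1-\gamma^2}\,\log\frac1\varepsilon,$$

*both for full GMRES and for GMRES($k$) with $k=\lceil220\,\kappa/\sqrt{1-\gamma^2}\,\rceil$.*

*Proof.* By Lemma 2.5, $\lceil800\,\omega^{-1}\log(1/\varepsilon)\rceil$ cycles suffice. Full GMRES needs no more iterations than the restarted method. Conversely, $\log(1/\gamma)\le\omega^2/(2\gamma^2)\le\omega^2$. By Lemma 2.7, full GMRES therefore needs at least $\kappa\log(1/\varepsilon)/(3\omega^2)$ iterations in the worst case. ∎

### 2.4 Scope and Limitations

The matrices of Lemma 2.7 are normal, so normal matrices already attain the iteration count of Theorem 2.9. The restart length behaves differently.

**Theorem 2.10.** *For each $\gamma<1$ there is an integer $k_0(\gamma)$ with the following property. For every $\kappa$, the supremum of $\|r_{k_0}\|/\|r_0\|$ over the normal matrices in $\mathcal A_{\kappa,\gamma}$ and all real $r_0\ne0$ is less than one.*

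*Proof.* Suppose not. For each $k$ there are then a value of $\kappa$ and a sequence of pairs $(A,r)$, with $A$ normal and $\|r\|=1$, that satisfies (3). Their spectral measures have a weak limit point $\mu_k$. This is a compactly supported probability measure on

$$\Omega=\{z:\ |z|\ge1,\ |\operatorname{Im}z|\le\gamma\}$$

with $\int z^jd\mu_k=0$ for $1\le j\le k$.

If $z\in\Omega$ and $|z|\ge3j$, the angle between $z$ and the real axis is at most $\pi/(6j)$, so $\operatorname{Re}z^{2j}\ge|z|^{2j}/2$. Hence $|z|^{2j}\le2\operatorname{Re}z^{2j}+3(3j)^{2j}$ throughout $\Omega$, and

$$\int|z|^{2j}d\mu_k\le3(3j)^{2j}\qquad(2\le 2j\le k).$$

By tightness and uniform integrability, a subsequence of $(\mu_k)$ converges to a probability measure $\mu$ on $\Omega$ that satisfies these bounds and has $\int z^jd\mu=0$ for all $j\ge1$. The bounds imply $\int\cosh(|z|/5)\,d\mu<\infty$.

Consequently $\varphi(t)=\int e^{-itz}d\mu(z)$ is analytic in the strip $|\operatorname{Im}t|<1/5$. All its derivatives vanish at zero, so $\varphi\equiv1$. Since $\gamma<1$, Fubini's theorem gives

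$$1=\int_0^\infty e^{-t}\varphi(t)\,dt=\int\frac{d\mu(z)}{1+iz}.$$

This is impossible, because $\operatorname{Re}(1+iz)^{-1}\le1/2$ on $\Omega$. ∎

**Remark 2.11.** After normalization, $E\cup J\subset\Omega_D$. Let $1/\sqrt2\le\gamma<1$, and consider a spectral set bound

$$\frac{\|r_k\|}{\|r_0\|}\le C\min_{\deg p\le k,\ p(0)=1}\ \max_{\Omega_D}|p|$$

with a fixed $C>1$. By Lemma 2.2(ii), the right-hand side is less than one only if $k>\kappa\log C/(3\omega^2)$. No such bound can give the upper bounds of Theorem 2.8.

We have not optimized the numerical constants, which are too crude for choosing $k$ in practice. The lower bounds also describe a worst case, and matrices with additional structure can behave much better, as the next section shows.

## 3 Restarted GMRES for Preconditioned Saddle-Point Matrices

As in [2], let

$$K=\begin{bmatrix}F&B^T\\B&0\end{bmatrix},\qquad H=\begin{bmatrix}H_1&0\\0&H_2\end{bmatrix},\qquad H_1=\frac{F+F^T}2,$$

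where $H_1\in\mathbb R^{n\times n}$ and $H_2\in\mathbb R^{m\times m}$ are symmetric positive definite and $B$ has full row rank. The preconditioners are

$$M_U=\begin{bmatrix}F&B^T\\0&H_2\end{bmatrix},\qquad M_L=\begin{bmatrix}F&0\\B&H_2\end{bmatrix},\qquad M_D=\begin{bmatrix}F&0\\0&H_2\end{bmatrix}.$$

We now use the bounds $(a,b,c)$ without rescaling. After a congruence with $H^{-1/2}$, we may assume that $H=I$ and $F=I+N$ with $N^T=-N$. Put

$$G=F^{-1}B^T,\qquad V=B^T-G=NG.$$

Then $\|B^Tx\|\ge\|Gx\|$ for all $x$, and the Schur complement is

$$S=BG=G^TG+V^TG,\qquad\text{with }V^TG\text{ skew-symmetric}. \tag{15}$$

As in [15], we look for a quadratic polynomial in the preconditioned matrix that is positive real.

### 3.1 Block-Triangular Preconditioners

**Lemma 3.1.** *Let $A=M_U^{-1}K$ have bounds $(a,b,c)$ with $bc^2\le1/8$, and put $\alpha=3/(10b)$. Then every real unit vector $r$ satisfies*

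$$r^T\bigl(A^2+(\alpha-1)A\bigr)r\ge\frac1{20b}.$$

*Proof.* We have

$$A=\begin{bmatrix}I-GB&G\\B&0\end{bmatrix}.$$

The $(1,2)$-block of $A-A^T$ is $-V$, so $\|V\|\le2c$. The vectors $(u,Bu)$ are fixed by $A$, so $b\ge1$. The $(2,2)$-block of $A^{-1}$ is $I-S^{-1}$, so $\|S^{-1}\|\le b+1\le2b$.

Let $\sigma^2$ be the smallest eigenvalue of $G^TG$, with unit eigenvector $z$. By (15), $Sz=\sigma^2z+V^TGz$ is an orthogonal sum. Hence

$$\tfrac14\le b^2\|Sz\|^2\le b^2(\sigma^4+4c^2\sigma^2)\le(b\sigma^2)^2+\tfrac12\,b\sigma^2,$$

which implies $\sigma^2\ge\alpha$.

For $r=(u,v)$, put $x=G^Tu-v$ and $y=Bu-v$. Then $(A-I)r=(-Gy,y)$ and $(A^T-I)r=(-B^Tx,x)$. It follows that

$$r^TAr=1-x^Ty,\qquad r^T(A^2-A)r=(B^Tx)^TGy,\qquad\|B^Tx-Gy\|\le2c.$$

Therefore

$$2\,r^T(A^2-A)r\ge\|B^Tx\|^2+\|Gy\|^2-4c^2\ge\alpha(\|x\|^2+\|y\|^2)-4c^2\ge2\alpha\,x^Ty-4c^2.$$

Dividing by two and adding $\alpha\,r^TAr$ gives the lower bound $\alpha-2c^2\ge1/(20b)$. ∎

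### 3.2 A Block-Diagonal Preconditioner

Here we use the well-known fact that $A^2-A$ is block diagonal; compare [6, 10].

**Lemma 3.2.** *Let $A=M_D^{-1}K$ have bounds $(a,b,c)$ with $bc^2<1$, and put $\alpha=(c^2+b^{-1})/2$. Then every real unit vector $r$ satisfies*

$$r^T\bigl(A^2+(\alpha-1)A\bigr)r\ge\min\{\alpha-c^2,\ b^{-2}-\alpha^2\}>0.$$

*Proof.* We have

$$A=\begin{bmatrix}I&G\\B&0\end{bmatrix},\qquad A^2-A=\begin{bmatrix}GB&0\\0&S\end{bmatrix},$$

and again $\|V\|\le2c$. Let $r=(u,v)$ and $w=(B+G^T)u/2$. Then

$$r^TAr=\|u\|^2+2v^Tw,\qquad u^TGBu=\|w\|^2-\tfrac14\|V^Tu\|^2\ge\|w\|^2-c^2\|u\|^2.$$

Since $A(0,v)=(Gv,0)$, (15) gives $v^TSv=\|Gv\|^2\ge b^{-2}\|v\|^2$. Combining these relations,

$$r^T\bigl(A^2+(\alpha-1)A\bigr)r\ge\|w+\alpha v\|^2+(\alpha-c^2)\|u\|^2+(b^{-2}-\alpha^2)\|v\|^2.\qquad∎$$

**Theorem 3.3.** *Let $K$ and $H$ be as above. Use the $H$-norm for left preconditioning and the $H^{-1}$-norm for right preconditioning. Suppose that the preconditioned matrix $A$ has bounds $(a,b,c)$ in that norm, and that either*

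*(i) $A=M_D^{-1}K$ or $A=KM_D^{-1}$, and $bc^2<1$; or*

*(ii) $A=M_U^{-1}K$ or $A=KM_L^{-1}$, and $bc^2\le1/8$.*

*Then each cycle of GMRES(2) contracts the residual by a factor less than one that depends only on $a$, $b$ and $c$. If $m<n$, the condition $bc^2<1$ in (i) follows from $bc<1$.*

*Proof.* For left preconditioning, apply Lemma 2.1(i), whose proof uses no bounds on $A$, to $p(z)=z^2+(\alpha-1)z$. Since $\|p(A)\|\le a^2+|\alpha-1|a$, Lemmas 3.1 and 3.2 bound $\theta$ from below.

The right-preconditioned matrices are the transposes of the left-preconditioned matrices with $F$ replaced by $F^T$. Transposition changes neither the bounds (1) nor $r^Tp(A)r$.

Finally, if $m<n$, then $M_D^{-1}K$ fixes $(u,0)$ for $0\ne u\in\ker B$. Both matrices in (i) then have the eigenvalue one, so $b\ge1$ and $bc^2\le(bc)^2$. ∎

### 3.3 Inexact Preconditioning

The block structure alone does not prevent the behavior of Theorem 2.8(iii). Let $(A_0,r)$ be a stagnating pair from Lemma 2.6. Take $F=H_2=I$ and $B=sA_0$ with $s>0$, and replace the leading block of $M_D$ by $P_1=A_0^TA_0^{-1}$. Then

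$$\|P_1^{-1}F-I\|=\|(A_0-A_0^T)A_0^{-T}\|\le2,\qquad\|F^{-1}P_1\|\le3.$$

As $s\to\infty$, the preconditioned matrix $A_s$ satisfies

$$\frac{A_s}{s}=\begin{bmatrix}P_1^{-1}/s&A_0\\A_0&0\end{bmatrix}\longrightarrow A_\infty=\begin{bmatrix}0&A_0\\A_0&0\end{bmatrix}\in\mathcal A_{\kappa,\gamma}.$$

GMRES for $A_\infty$ stagnates for $k$ steps from $r_0=(r,r)$. The vectors $A_\infty^jr_0$, $1\le j\le k$, are linearly independent, since otherwise $r_0$ would lie in their span. By continuity, $\|r_k\|/\|r_0\|\to1$ for $A_s$, while $A_s$ has bounds with $ab\le\kappa+o(1)$ and $bc\le\gamma+o(1)$.

In this example $B$ is square and large in norm, and $P_1$ is a crude approximation of $F$. We do not claim that accurate inner solves produce the same behavior.

## 4 The Navier–Stokes and Stokes–Darcy Examples

The table evaluates our criteria at the approximate values of $b$ and $c$ reported in [2, Section 4]. We have not run new experiments.

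| Problem | Preconditioner | $b$ | $c$ | $bc$ | $bc^2$ |
|---|---|---|---|---|---|
| Navier–Stokes | $M_D$ | 2.25 | 0.016 | 0.036 | 0.0006 |
| Navier–Stokes | $M_U$ | 2.06 | 0.035 | 0.072 | 0.0025 |
| Stokes–Darcy | $M_D$ | 9.18 | 0.08 | 0.73 | 0.059 |
| Stokes–Darcy | $M_U$ | 8.28 | 0.11 | 0.91 | 0.10 |

The Navier–Stokes values lie below the threshold $1/\sqrt2\approx0.707$, so GMRES(2) converges for every matrix with those bounds. The Stokes–Darcy values, as reported, lie above it. For general matrices with those values of $b$ and $c$, no restart length works for all $a$. Both rows satisfy the inequalities of Theorem 3.3, however, so the block structure guarantees convergence of GMRES(2) on every mesh for which the reported bounds hold.

## 5 Concluding Remarks

The class of matrices introduced in [2] has two thresholds. Full GMRES converges independently of the dimension exactly when $bc<1$. A restart length independent of both the dimension and the condition number exists exactly when $bc\le1/\sqrt2$. Between the thresholds, the minimal restart length grows linearly with $ab$. As $bc\to1$ it grows like $(1-bc)^{-1/2}$, whereas the worst-case iteration count grows like $(1-bc)^{-1}$.

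Three questions remain open: the sharp constants in Theorem 2.8(iii), the growth of $k_0(\gamma)$ in Theorem 2.10, and whether $bc<1$ alone implies convergence of GMRES(2) with the exact block-triangular preconditioners.
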